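# Change-point estimation in frequency domain with the help of outliers

Claude

*Autonomous unpublished manuscript*

**Summary**

This study asks how accurately a change in the mean of $T$ observations can be located from the periodogram alone when the data contain outliers. For normal errors, every such estimator misses by an amount of order at least $T^{1/4}$. It is shown that outliers remove this obstacle. If the errors are symmetric with tail index $2<\alpha<4$, as for the $t_3$ distribution, an explicit estimator computed from the periodogram misses by $O_P(1)$ observations, which is the time domain rate. When the heavy tail begins only at a level $M_*$, the best attainable error is $M_*^{\alpha-2+o(1)}$.

## 1. Introduction

In the time domain, a change in the mean can be located to within $O_P(1)$ observations (Hinkley, 1970; Bai, 1994). Spectral methods for change-points usually retain the time index by working with periodograms of segments (Lavielle and Ludeña, 2000; Casini and Perron, 2021). Terdik, Fotopoulos and Jandhyala (2016) use only the periodogram of the whole sample, to which they fit its expectation by least squares. Their theory assumes four moments and asserts the time domain rate. They also report that the estimates hardly change under $t_3$ errors, or when the outliers of a well-log series are left in place.

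This invites the question of what outliers do to the information in the periodogram. The answer is that they can increase it by an order of magnitude. For normal errors of constant variance, no function of the periodogram has the time domain rate (Theorem 4.1). For symmetric errors with tail index $2<\alpha<4$, we construct an estimator of the change-point $\tau$ with

$$P\big(|\hat\tau-\min(\tau,T-\tau)|>x\big)\le Cx^{-c}\quad\text{for all }T\text{ and }x\ge1$$

(Theorem 3.1).

The mechanism is as follows. Suppose that the errors exceeding a level $M$ are known. Convolving them with the sample autocovariances reproduces the series, with noise of size $M^{\alpha/2-1}$. This is smaller than $M$ exactly when $\alpha<4$, so the level can be lowered repeatedly. In the end a fixed fraction of the variance is known, and the jump is seen with bounded noise.

This is the heavy-atom method of crystallography, which rests on the function of Patterson (1934). We start it with the minimum function of Buerger (1959). Rigorous results on recovery from Fourier moduli have concerned a known reference (Barmherzig et al., 2019) or sparse signals. Jaganathan et al. (2013), whose intersection step resembles our start, recover $T^{1/2-\nu}$ spikes without noise and $T^{1/4-\nu}$ spikes with noise. Ghosh and Rigollet (2021) obtain local results at higher sparsity. Jagatap and Hegde (2017) exploit power-law decay when the measurement vectors are Gaussian.

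Here the series is dense and the reference is unknown. Two further difficulties are specific to the change-point problem. A bounded error allows no loss of a factor $\log T$. Moreover, a reconstruction that is accurate at most time points may still be wrong at the jump. We meet the first difficulty by adapting the chaining of Rudelson and Vershynin (2008) and Krahmer et al. (2014). For the second we add noise to each iteration, a device of adaptive data analysis (Dwork et al., 2015), and couple the procedure with a stationary one that never sees the jump.

Section 2 introduces the model and the filtered autocovariances. Section 3 defines the estimator and proves the main result. Section 4 gives a matching lower bound for contaminated normal data. The moment inequalities are proved in the Appendix.

## 2. Problem formulation and preliminary results

2.1. *The model.* Time indices are taken modulo $T$, and distances are measured on the circle. Let

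$$X_t=m_t+\varepsilon_t,\qquad m_t=\mu_B\ \ (0\le t<\tau),\qquad m_t=\mu_A\ \ (\tau\le t<T). \tag{2.1}$$

The jump $\mu=\mu_B-\mu_A\ne0$ is fixed, and $\tau_*=\min(\tau,T-\tau)\ge\lambda_0T$ for a fixed $\lambda_0>0$. The errors are i.i.d. and symmetric. Their law may depend on $T$, subject to

$$P(|\varepsilon_t|>x)\le c_2x^{-\alpha}\ \ (x>0),\qquad P(|\varepsilon_t|>x)\ge c_1x^{-\alpha}\ \ (x\ge M_*), \tag{2.2}$$

where $2<\alpha<4$ and $2\le M_*\le T^{1/8}$. A fixed law with tails of order $x^{-\alpha}$ has $M_*=2$.

Write $d_x(\omega)=\sum_tx_te^{it\omega}$. Only the ordinates $I(\omega_k)=|d_X(\omega_k)|^2/T$, with $\omega_k=2\pi k/T$ and $k\ne0$, are observed. They are invariant under cyclic shifts, so the parameter to be estimated is $\tau_*$.

Let $*$ denote circular convolution, $\iota$ the unit mass at $0$, and $\check x_t=x_{-t}$. We write $\|x\|$ for the Euclidean norm and $\|x\|_{(k)}$ for the Euclidean norm of the $k$ coordinates of largest modulus. For a function of time or of the Fourier frequencies, $\|F\|_{L^p}=(T^{-1}\sum|F|^p)^{1/p}$. The soft threshold is $\psi_M(x)=\operatorname{sign}(x)(|x|-M)_+$. The map $\Pi_R$ projects each Fourier coefficient of a vector onto the disc of radius $R$.

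2.2. *The levels.* Fix $\eta>0$ and put

$$\beta=\alpha/2-1,\qquad a=T^{1/\alpha},\qquad \delta=\beta(1-\beta)/100,\qquad \gamma=\min(\beta\delta/16,\ \eta/8),$$

$$M_j=2^{(1+\gamma)^j},\qquad \ell_j=\lceil M_j^{4\gamma}\rceil,\qquad L_j=\lceil M_j^{2\beta+4\gamma}\rceil .$$

Let $J$ be the first index with $M_J\ge aT^{-\delta/4}$, and $J^*$ the last index with $L_{J^*}\le M_J^{1+\beta}$. For large $T$, the difference $J^*-J$ is nonnegative and bounded, and

$$\tfrac14+12\delta\le\tfrac1\alpha\le\tfrac12-25\delta,\qquad M_J\le aT^{-\delta/8},\qquad T^{1/2-\delta}\le L_{J^*}\le T^{1/2}. \tag{2.3}$$

At a level $M=M_j$, $j\le J$, write

$$K=\lceil TM^{-\alpha}\rceil,\qquad H=TM^{-2\beta}\asymp KM^2,\qquad r=\psi_M(\varepsilon),\qquad \Pi=\Pi_{\sqrt TM^8}.$$

Thus $K$ and $H$ are the orders of the number and the energy of the errors above $M$. Primes refer to the next level $M'=M_{j-1}\ge M^{1-\gamma}$. Since $\sqrt K\ge a/M\ge T^{\delta/8}$,

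$$M^\beta/M'\le M^{-2\gamma},\qquad a^2/H=(M/a)^{2\beta}\le M^{-2\gamma},\qquad M^{4\gamma/\beta}\log T\lesssim\sqrt K. \tag{2.4}$$

Constants may depend on $\alpha,\eta,c_1,c_2,\mu,\lambda_0$ and on fixed exponents $p,\nu$, but never on $T$ or $j$. An event is *likely* if it fails with probability at most $CM^{-c}$ for some $C,c>0$. We write $U\prec V$ if $U\le M^\nu V$ is likely for each $\nu>0$. By Markov's inequality, $EU\prec V$ implies $U\prec V$. In proving such statements $M$ may be assumed large. At the level $M_J$, powers of $M$ and of $T$ are interchangeable.

If $U$ has independent symmetric coordinates, Khintchine's inequality gives $E\|d_U\|_{L^p}\lesssim E\|U\|$. Hence, with $\Gamma=\varepsilon*\check\varepsilon-\|\varepsilon\|^2\iota$,

$$\|d_\varepsilon\|_{L^p}\prec\sqrt T,\qquad \|d_\Gamma\|_{L^p}\prec T,\qquad \|d_r\|_{L^p}\prec\sqrt H. \tag{2.5}$$

The following consequences of Hölder's inequality are used with $p$ arbitrarily large:

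$$\|x\|_{(k)}\le\sqrt k\,(T/k)^{1/p}\|x\|_{L^p}, \tag{2.6}$$

$$\|Fd_z\|_{L^2}\le M^{24/p}s\|F\|_{L^p}\quad\text{if }\|z\|\le s\text{ and }|d_z|\le M^{12}s. \tag{2.7}$$

2.3. *The filtered autocovariances.* Let $w_\ell$ be the uniform distribution on $\{-\ell,\dots,\ell\}$. Define an even vector $A_\ell$ from the periodogram by

$$d_{A_\ell}=(1-d_{w_\ell})(TI-v),\qquad v=\sum_k(1-\cos\omega_k)I(\omega_k).$$

The zero frequency does not enter. For the analysis, put

$$A^0_\ell=\Gamma-w_\ell*\Gamma,\qquad m^\ell=m-w_\ell*m,\qquad \kappa_\ell=w_\ell-w_\ell*w_\ell,\qquad \varphi_\ell=\kappa_\ell*m .$$

**Lemma 2.1.** *For $1\le\ell\le\sqrt T$ and large $T$, the following hold.*

1. *We have*
$$A_\ell=A_\ell^0+(\|\varepsilon\|^2-v)(\iota-w_\ell)+m^\ell*\check m+\check m^\ell*\varepsilon+m^\ell*\check\varepsilon. \tag{2.8}$$
2. *We have $|d_{m^\ell}|\lesssim\ell$, $|d_{m^\ell}d_m|\lesssim\ell^2$ and $|v-\|\varepsilon\|^2|\prec\sqrt T$. Consequently $\|d_{A_\ell}-d_{A_\ell^0}\|_{L^p}\prec\ell\sqrt T$.*
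3. *The vector $\varphi_\ell$ vanishes at distance more than $2\ell$ from $\{0,\tau\}$ and has total variation at most $4|\mu|$. Near each of $0$ and $\tau$, $|\varphi_\ell|\gtrsim1$ at $\ell/2$ or more points. The vector $\varphi_\ell*\check m$ vanishes at distance more than $2\ell$ from $\{0,\pm\tau\}$.*

**Proof.** Part 1 is the expansion of $A_\ell=(\iota-w_\ell)*(X*\check X-v\iota)$.

For $0<|\omega|\le\pi$ we have $|1-d_{w_\ell}|\lesssim\min(1,\ell^2\omega^2)$ and $|d_m|\le|\mu|/|\sin(\omega/2)|$. Also $v=\frac12\sum_t(X_t-X_{t-1})^2$. Thus $v-\|\varepsilon\|^2+\Gamma(1)$ has bounded second moment, while $E\Gamma(1)^2\lesssim T$. This gives part 2.

Near the origin, $\varphi_\ell(t)=\mu\{P(W_1\le t)-P(W_1+W_2\le t)\}$, where $W_1,W_2$ are independent with law $w_\ell$. This is bounded away from zero for $\ell\le t\le3\ell/2$, and the same applies at $\tau$. Finally, $\kappa_\ell$ is even, has sum zero, has $\|\kappa_\ell\|_1\le2$ and is supported in $[-2\ell,2\ell]$, while $m*\check m$ is linear between the points $0,\pm\tau$. □

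## 3. Change-point estimation and heavy-atom methodology

The estimator is computed in three steps. Ties are broken arbitrarily, and a quotient with zero denominator is read as zero.

*Step 1.* Put $A=A_{\lceil T^\delta\rceil}$. Choose distinct $s_1,s_2,s_3$ maximizing $\min_{i<k}|A(s_i-s_k)|$, and set

$$b_1=\left|\frac{A(s_1-s_2)A(s_1-s_3)}{A(s_2-s_3)}\right|^{1/2},\qquad b_i=\frac{A(s_1-s_i)}{b_1}\quad(i=2,3).$$

For a vector $F$, let $\mathcal MF(t)$ be the one of the three numbers $F(t-s_i)/b_i$ with least modulus. Put $\tilde\varepsilon=\mathcal MA$, except that $\tilde\varepsilon_{s_i}=b_i$. With $L=L_{J^*}$ and $Q=A_L*w_L$, place a marker at a maximum of $|\mathcal MQ|$. Place a second marker at a maximum among the points more than $4L$ away from the first.

*Step 2.* Let $G_0,\dots,G_J$ be independent standard normal vectors, independent of the data. Start from $Z_J=\tilde\varepsilon+M_J^{1-3\gamma}G_J$. Put $f_j=\psi_{M_j}(Z_j)$ for all $j\le J$, where, for $j=J,\dots,1$,

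$$Z_{j-1}=B_j^{-1}A_{\ell_j}*\Pi f_j+M_{j-1}^{1-3\gamma}G_{j-1},\qquad B_j=\|f_j\|^2+M_j\|f_j\|_1. \tag{3.1}$$

*Step 3.* For $j=J^*-1,\dots,0$, take $L=L_j$ and work at the level $M_i$, $i=\min(j,J)$. Obtain $\bar f$ from $f_i$ by keeping only the coordinates whose modulus exceeds that of all others within distance $L$. Compute

$$Y=A_L*w_L*\Pi\bar f. \tag{3.2}$$

Move each marker to a point $t$ that maximizes $\sum_{|u-t|\le2L}Y_u^2$ among the points within $4L_{j+1}$ of its current position.

The estimator $\hat\tau$ is the final distance between the markers. It depends on $\alpha$ and $\eta$, but not on $\mu$, $M_*$ or any other feature of the error law. The next three propositions treat the steps in turn.

**Proposition 3.1.** *Work at the level $M_J$, and let $N=aT^{-\delta}$. After the output of Step 1 is subjected to a rotation or reflection and a possible change of sign, determined by $\varepsilon$, we have $\|\tilde\varepsilon-\varepsilon\|_\infty\prec N$. It is then likely that one marker is within $2L_{J^*}$ of $0$ and the other within $2L_{J^*}$ of $\tau$.*

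**Proof.** Let $S=\{s:|\varepsilon_s|>N\}$. Call a formal integer combination $\sum_{s\in S}n_s[s]$ a *form*, and $\sum n_ss$ its value. The following event is likely:

(G) No form with $0<\sum|n_s|\le6$ has its value within $4\sqrt T$ of $\{0,\pm\tau,\pm2\tau\}$.

Indeed, for given nonzero coefficients $n_1,\dots,n_k$ there are $O(T^{k-1/2})$ offending tuples of distinct sites. Each lies in $S$ with probability $O(N^{-k\alpha})$. The expected number is therefore $O(T^{6\alpha\delta-1/2})$.

Assume (G), and note that $\|\varepsilon\|_\infty\prec a$. We may thus truncate $\varepsilon$ at $aT^\nu$ when applying Lemma A.1. Let $\Gamma^S(h)$ be the sum of $\varepsilon_u\varepsilon_{u'}$ over distinct $u,u'\in S$ with $u'-u=h$. By (G), different pairs give lags more than $4\sqrt T$ apart. So $\|w_\ell*\Gamma^S\|_\infty\prec aN$ for $\ell=\lceil T^\delta\rceil$.

Each term of $\Gamma-\Gamma^S$ has a factor bounded by $N$. Decoupling (see the Appendix), Lemma A.1(1) and (2.6) with $k=1$ give $\|\Gamma-\Gamma^S\|_\infty\prec\sqrt T+aN$. With Lemma 2.1 and (2.3), this yields

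$$\|A-\Gamma^S\|_\infty\prec aN. \tag{3.3}$$

Put $L=L_{J^*}$ and $\varphi=\varphi_L$. The same tools give

$$\|\kappa_L*\Gamma\|_\infty\prec\sqrt{T/L}+a^2/L\lesssim N,\qquad \|\check\varphi*(\varepsilon1_{S^c})\|_\infty\prec\sqrt L+N\lesssim N .$$

Hence, by (2.8),

$$\max_h\Big|Q(h)-\sum_{s\in S}\varepsilon_s\{\varphi(s+h)+\varphi(s-h)\}-(\varphi*\check m)(h)\Big|\prec N. \tag{3.4}$$

For each small $\nu$, it is likely that three errors exceed $aT^{-\nu}$ in modulus. By (3.3), each $s_i-s_k$ is then the difference of two points of $S$ at which $a\prec|\varepsilon|$. The lags $s_1-s_2$, $s_2-s_3$, $s_3-s_1$ sum to zero, so by (G) their forms do too. The three pairs are therefore the sides of a triangle in $S$, and $(s_1,s_2,s_3)$ is a rotated or reflected copy of it. Since $A$ and $Q$ are even, we may take it to be that triangle. After a common change of sign, (3.3) gives $|b_i/\varepsilon_{s_i}-1|\prec N/a$.

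Now put $h=t-s_i$ in (3.3) and (3.4). The *proper* terms are $\varepsilon_{s_i}\varepsilon_t$, for $t\in S\setminus\{s_i\}$, in (3.3), and $\varepsilon_{s_i}\varphi(t)$ in (3.4). Any other term of (3.3) requires $t$ to be the value of $[s_i]+[u']-[u]$, with $u\notin\{s_i,u'\}$. Any other term of (3.4) requires one of $t,t\pm\tau$ to lie within $2L$ of the value of

$$[s_i]-[s]\ \ (s\ne s_i),\qquad [s_i]+[s],\qquad\text{or}\qquad[s_i].$$

By (G), these terms are absent when $t\in S$ in the first case, and when $\varphi(t)\ne0$ in the second. Each listed form is positive at $s_i$ and has at most two positive coefficients. No form can therefore serve all three values of $i$. By (G) again, every $t$ has an $i$ for which only the proper term can be present.

It follows that $\|\tilde\varepsilon-\varepsilon\|_\infty\prec N$ and $\|\mathcal MQ-\varphi\|_\infty\prec N/a$. Lemma 2.1(3) now locates the markers. □

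Steps 2 and 3 commute with rotations, reflections and sign changes, up to the breaking of ties. These maps preserve the law of the $G_j$ and the distance between the markers. We therefore assume that the transformation of Proposition 3.1 has been made.

Define a second chain $(Z_j^0,f_j^0)$ by starting from $Z_J^0=\varepsilon+M_J^{1-3\gamma}G_J$ and using $A^0_{\ell_j}$ in (3.1). This chain does not involve $m$, and the law of $(\varepsilon,f_j^0)$ is invariant under simultaneous rotation. At the level $M=M_j$, put

$$\Omega_j=\{\|Z_j^0-\varepsilon\|_{(K)}\le M^{-2\gamma}\sqrt H\}.$$

**Proposition 3.2.** *The two chains can be coupled, given $\varepsilon$, so that the following holds whenever $j\le J$ and $M_j\ge M_*$. With probability at least $1-CM_j^{-c}$, the event $\Omega_i$ occurs and $f_i=f_i^0$ for all $j\le i\le J$.*

**Proof.** We first treat the second chain. By (2.6), $\|G_j\|_{(K)}\prec\sqrt K$, so $\Omega_J$ is likely.

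Suppose that $\Omega_j$ occurs, and write $f=f_j^0$ and $e=f-r$. Fewer than $K$ coordinates of $Z_j^0-\varepsilon$ exceed $M/2$ in modulus, and $\#\{t:|\varepsilon_t|>M/2\}\prec K$. Since $\psi_M$ is 1-Lipschitz,

$$|\operatorname{supp}f\cup\operatorname{supp}r|\prec K,\qquad \|e\|\prec M^{-2\gamma}\sqrt H. \tag{3.5}$$

By (2.2) and Chebyshev's inequality, it is likely that at least $cK$ errors exceed $2M$ in modulus, so that $\|r\|^2\gtrsim H$. As $\langle\varepsilon,r\rangle=\|r\|^2+M\|r\|_1$, the normalizer of the second chain satisfies

$$|B_j-\langle\varepsilon,r\rangle|\prec M^{-2\gamma}H,\qquad B_j\gtrsim H.$$

Write $\Pi f=r+\Pi e+z$. Projection onto a disc is 1-Lipschitz, so $|d_z|\le2|d_r|$. Moreover $d_z=0$ unless $|d_r|+|d_e|>\sqrt TM^8$, which happens at a fraction $\prec M^{-16}$ of the frequencies. Therefore

$$\|\Gamma*z\|\prec\|d_\Gamma\|_{L^8}\|d_r\|_{L^8}M^{-4}\prec M^{-2}H^{3/2}.$$

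Apply Lemma A.2 to $r$. Apply Lemma A.3 to $e/s$, where $s=M^{\nu-2\gamma}\sqrt H$ and $R=\sqrt TM^8/s$; this is permitted by (3.5). Together with $\|\varepsilon\|_{(K')}\prec\sqrt{H'}$, we obtain

$$\|\Delta\|_{(K')}\prec M^{-2\gamma}\sqrt{H'},\qquad \Delta=B_j^{-1}\Gamma*\Pi f-\varepsilon .$$

Now

$$Z^0_{j-1}-\varepsilon=\Delta-w_{\ell_j}*\Delta-w_{\ell_j}*\varepsilon+M'^{\,1-3\gamma}G_{j-1}.$$

Averaging does not increase $\|\cdot\|_{(K')}$, and Lemma A.1(2) bounds the third term. Each term thus has norm $\prec M^{-2\gamma}\sqrt{H'}$. Since $M^{-2\gamma}=M'^{\,-2\gamma-2\gamma^2}$, we conclude that $P(\Omega_j\setminus\Omega_{j-1})\le CM_j^{-c}$.

We turn to the coupling. The laws $N(x,s^2\mathrm{Id})$ and $N(y,s^2\mathrm{Id})$ are within $\|x-y\|/s$ in total variation. At the level $M_J$, it is likely that $f_J$ and $f_J^0$ both vanish outside $\{t:|\varepsilon_t|>M_J/2\}$. On this set, by Proposition 3.1, the conditional laws of $Z_J$ and $Z_J^0$ are at distance

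$$\prec\sqrt K\,N/M_J^{1-3\gamma}\lesssim T^{-\delta/8}.$$

At a later step, suppose that $f_j=f_j^0$ and that $\Omega_j$ occurs. By Lemma 2.1(2) and (2.7), the conditional laws of $Z_{j-1}$ and $Z_{j-1}^0$ are at distance at most

$$\frac{\|(A_{\ell_j}-A^0_{\ell_j})*\Pi f\|}{B_jM'^{\,1-3\gamma}}\prec\frac{\ell_j\sqrt{TH}}{HM'^{\,1-3\gamma}}\lesssim M^{\beta-1+8\gamma}.$$

The exponent is negative. Use a maximal coupling at each step, and note that $\sum_{i\ge j}M_i^{-c}\lesssim M_j^{-c}$. □

**Proposition 3.3.** *Let $M=M_i\ge M_*$, $i\le J$, and $M^{2\beta+4\gamma}\le L\le M^{1+\beta}$. Compute $Y$ in (3.2) from $f_i^0$. There is a random variable $B$, with $B\gtrsim H$ likely, such that for every deterministic set $\mathcal N$ of time points*

$$1_{\Omega_i}\sum_{t\in\mathcal N}\{Y_t-B\varphi_L(t)\}^2\prec M^{-4\gamma}H^2|\mathcal N|. \tag{3.6}$$

**Proof.** Write $f=f_i^0$ and $\varphi=\varphi_L$. Let $r^*$ retain the coordinates of $r$ that have no other nonzero coordinate within $2L$. Then $E\|r-r^*\|^2\lesssim HLM^{-\alpha}\le H/M$. Take $B=\langle\varepsilon,r^*\rangle\ge\|r^*\|^2$, so that $B\gtrsim H$ is likely.

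If $s\in\operatorname{supp}r^*$ is deleted in passing to $\bar f$, then $|f_s|\le|f_u|=|f_u-r^*_u|$ for some $u\ne s$ within $L$ of $s$. Different $s$ give different $u$. Hence, on $\Omega_i$,

$$\|\bar f-r^*\|\le2\|f-r^*\|\prec M^{-2\gamma}\sqrt H. \tag{3.7}$$

Put $F=w_L*\Pi\bar f$. The nonzero coordinates of $\bar f$ are more than $L$ apart, so $\|F\|\le\|w_L*\bar f\|\prec\sqrt{H/L}$. By (2.8), with $\Phi=\varphi*\check\varepsilon$,

$$Y=(A_L^0+m^L*\check m)*F+\check m^L*\varepsilon*F+(\|\varepsilon\|^2-v)(F-w_L*F)+\Phi*\Pi\bar f .$$

By Lemma 2.1, (2.5), (2.7) and $L\le\sqrt T$, the first three terms have norm $\prec T\sqrt{H/L}$ on $\Omega_i$.

A rotation of $(\varepsilon,f)$ by $u$ rotates the first term and $F-w_L*F$ by $u$, and the second term by $2u$. If the law of a vector $W$ is invariant under even rotations, then $E(W_t^2/\|W\|^2)\le2/T$ for every $t$. The first three terms thus contribute to (3.6) an amount

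$$\prec|\mathcal N|\,TH/L\le M^{-4\gamma}H^2|\mathcal N|.$$

In the last term $\Pi$ may be dropped. It alters a fraction $\prec M^{-16}$ of the frequencies, so that

$$\|\Phi*(\bar f-\Pi\bar f)\|_\infty\prec L\|d_\varepsilon\|_{L^4}\|\bar f\|M^{-4}\prec H/M .$$

It remains to bound

$$(\Phi*\bar f)_t-B\varphi(t)=\sum_sr_s^*\{\Phi_{t-s}-\varepsilon_s\varphi(t)\}+\sum_s(\bar f_s-r_s^*)\Phi_{t-s}. \tag{3.8}$$

The expression in braces is independent of $\varepsilon_s$ and has second moment $O(L)$. Apply the Cauchy–Schwarz inequality over $\operatorname{supp}r$. The first sum then contributes $\prec HKL|\mathcal N|\lesssim M^{\beta-1}H^2|\mathcal N|$ to (3.6).

For the second sum, divide the lags into $O(T/L)$ blocks of length at most $L$. Split $\Phi$ into the parts due to errors above and below $M$ in modulus. Let $U_b$ and $V_b$ be their maximal moduli on block $b$. Summation by parts bounds these by maxima of partial sums over two arcs of length $O(L)$. For large $p$, the inequalities of Doob and Rosenthal give

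$$EU_b^2\lesssim LM^{2-\alpha},\qquad EV_b^p\lesssim L^{p/2}+LM^{p-\alpha}\lesssim LM^{p-\alpha}.$$

The set $\Sigma=t-\operatorname{supp}(\bar f-r^*)$ has at most two points in each block. Hence, simultaneously for all $t$,

$$\sum_{h\in\Sigma}\Phi_h^2\lesssim|\Sigma|M^2+\sum_b(U_b^2+M^{2-p}V_b^p)\prec H .$$

By (3.7), the second sum in (3.8) is $\prec M^{-2\gamma}H$ uniformly in $t$. □

We can now prove the main result.

**Theorem 3.1.** *Assume (2.1) and (2.2) with $2<\alpha<4$, and let $\eta>0$. There are constants $C,c>0$, not depending on $T$, $\tau$ or $M_*$, such that*

$$P(|\hat\tau-\tau_*|>x)\le Cx^{-c}\qquad\text{for all }x\ge M_*^{\alpha-2+\eta}.$$

*In particular, $\hat\tau-\tau_*=O_P(1)$ for every fixed symmetric error law with $P(|\varepsilon_t|>x)\asymp x^{-\alpha}$.*

**Proof.** Suppose that before stage $j$ of Step 3 the markers are within $4L_{j+1}$ of $0$ and $\tau$. All windows examined at that stage lie in the deterministic set $\mathcal N$ of points within $10L_{j+1}$ of $\{0,\tau\}$. At the level in use, $|\mathcal N|\lesssim L_j^{1+\gamma}\le M^{2\gamma}L_j$. On the event of Proposition 3.2, inequality (3.6) gives

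$$\sum_{t\in\mathcal N}\{Y_t/B-\varphi_{L_j}(t)\}^2\prec M^{-2\gamma}L_j.$$

The window centred at the true point is admissible, and the sum of $\varphi_{L_j}^2$ over it is $\gtrsim L_j$. On an admissible window centred more than $4L_j$ from the true point, $\varphi_{L_j}$ vanishes. Thus, outside an event of probability $CM^{-c}$, each marker ends within $4L_j$ of its target.

Proposition 3.1 starts this induction. Whatever happens after stage $j$, each marker moves by at most $4\sum_{i\le j}L_i\lesssim L_j$ in total. Hence there is $C_0$ with

$$P(|\hat\tau-\tau_*|>C_0L_j)\le CM_j^{-c}\qquad(j\le J,\ M_j\ge M_*). \tag{3.9}$$

We may assume that $x$ is large and $x\le T$. Take the largest $j\le J$ with $C_0L_j\le x$. If $j=J$, then $M_j\ge T^{1/4}\ge\max(M_*,x^{1/4})$. Otherwise $x\lesssim L_{j+1}\lesssim M_j^{2\beta+7\gamma}$, so $M_j\ge x^{1/(2\beta+8\gamma)}\ge M_*$. In both cases the assertion follows from (3.9). □

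***Remarks.***

1. The order $O_P(1)$ cannot be improved for $t_3$ errors, even with the full series. Moving $\tau$ by one changes the law of a single observation to an equivalent law.
2. Randomization can be removed by taking a conditional median of $\hat\tau$ given the periodogram. This at most doubles $C$.
3. Step 1 is a search over $T^2$ pairs of lags, and Steps 2 and 3 use $O(\log\log T)$ Fourier transforms. The constants in the proof are very large, however, and no claim is made about moderate sample sizes.
4. The theorem does not cover asymmetric errors or a simultaneous change in variance. The latter destroys the stationarity used in Proposition 3.3. The argument stops at $\alpha=4$, and no converse is claimed for $\alpha\ge4$.

## 4. Example: Contaminated normal data

Let $\varepsilon_t=\xi_t+\zeta_t$, where the $\xi_t$ are independent standard normal variables. The outliers $\zeta_t$ are i.i.d., independent of $\xi$, with mean zero and variance $\varsigma^2\ge0$.

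**Theorem 4.1.** *There is $c>0$, depending only on $\mu$, with the following property. Let $n$ be an integer with $1\le n\le c\min(T^{1/4},\varsigma^{-2})$ and $\tau+n\le T/2$. Then every estimator $\tilde\tau$ based on the periodogram, randomized or not, satisfies*

$$P_\tau(|\tilde\tau-\tau|\ge n/2)+P_{\tau+n}(|\tilde\tau-\tau-n|\ge n/2)\ge1/2. \tag{4.1}$$

**Proof.** Given $\zeta$, the variables $I(\omega_k)^{1/2}$, $0<k<T/2$, are independent. They have the Rice density $2ue^{-u^2-b^2}\mathcal I_0(2bu)$, where $\mathcal I_0$ is the modified Bessel function and $b=b_k=|d_{m+\zeta}(\omega_k)|/\sqrt T$.

The Fisher information for $b$ is at most $2$, its value when the phase is also observed. Since $0\le\mathcal I_0'(z)/\mathcal I_0(z)\le z/2$, the score is at most $2b(1+u^2)$ in modulus. The information is therefore $O(\min(1,b^2))$. So the squared Hellinger distance between the parameters $b$ and $b'$ is

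$$\lesssim(b-b')^2\min(1,b^2+b'^2).$$

Let primes here refer to $\tau+n$. Then $(b_k-b_k')^2\le D_k=|d_{m-m'}(\omega_k)|^2/T$, where $D_k\le\mu^2n^2/T$ and $\sum_kD_k\le\mu^2n$. Also

$$E\min(1,b_k^2+b_k'^2)\lesssim\min(1,T/k^2)+\varsigma^2 .$$

The frequency $\pi$, if present, is conditionally independent of the others and contributes $O(n^2/T)$. The squared Hellinger distance between the two joint laws of $\zeta$ and the periodogram is thus $O(n^2T^{-1/2}+n\varsigma^2)$. For small $c$ their total variation distance is at most $1/2$, which implies (4.1). □

***Remarks.***

1. Let $\zeta_t$ be symmetric with $P(|\zeta_t|>x)=\max(x,M_*)^{-\alpha}$ for $x\ge0$. Then (2.2) holds with constants free of $M_*$, and $\varsigma^{-2}\asymp M_*^{\alpha-2}\le T^{1/4}$. By Theorems 3.1 and 4.1, the best attainable error is $M_*^{\alpha-2+o(1)}$ as $M_*\to\infty$. To this accuracy, it is the reciprocal of the variance carried by the outliers.
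2. For $\zeta=0$, averaging (4.1) over $\tau$ shows that $\tilde\tau-\lfloor\lambda T\rfloor=O_P(1)$ cannot hold for every $\lambda$ in an interval. The rate asserted in Theorem 3.2 of Terdik et al. (2016) is thus unavailable for normal errors of constant variance. It becomes attainable if independent $t_3$ noise is added to the series before the periodogram is taken, even though that noise is not revealed.

**Appendix**

Two standard tools are used.

*Decoupling.* Let $(U_u^1,\dots,U_u^k)$ be centred and independent over $u$, and let $z_{u_1\dots u_k}$ be fixed vectors. Consider any seminorm of the sum of $U^1_{u_1}\cdots U^k_{u_k}z_{u_1\dots u_k}$ over distinct indices. Its expectation is at most $k^k$ times that for the sum over all indices, with the $k$ sequences replaced by independent copies. To see this, colour the indices at random with $k$ colours, keep the terms in which $u_i$ has colour $i$, and apply Jensen's inequality twice (cf. Vershynin, 2018, Section 6.1).

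*Convex concentration.* Let $V$ have independent coordinates in $[-y,y]$, and let $\phi_1,\dots,\phi_n$ be convex and $\Lambda$-Lipschitz. Theorem 6.10 of Boucheron et al. (2013) and a union bound give

$$E\max_i\phi_i(V)\le\max_iE\phi_i(V)+Cy\Lambda\sqrt{\log2n}. \tag{A.1}$$

Below, $\varepsilon'$ is an independent copy of $\varepsilon$. The *layer* of height $x=2,4,8,\dots$ retains the errors with $x/2<|\varepsilon_t|\le x$. The layer of height $1$ retains those with $|\varepsilon_t|\le1$. A layer $U$ of height $x$ has $E\|U\|^2\lesssim Tx^{-2\beta}$.

**Lemma A.1.** *The following bounds hold.*

1. *Let $U,V$ be independent vectors of i.i.d. symmetric variables with variance $O(1)$, bounded by $x$ and $y$ respectively. For fixed $z$,*
$$E\|V*z\|_{L^p}\lesssim\min\{y\|z\|,\ \|z\|+y\|z\|_\infty\log T\},$$
$$E\|U*V*z\|_{L^p}\lesssim\sqrt T\|z\|+(x\|z\|+xy\|z\|_\infty)\log T .$$
2. *If $z$ depends only on the moduli $|\varepsilon_t|$, then $\|\varepsilon*z\|_{(K')}\prec\sqrt{H'}\|z\|$.*
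3. *For fixed $z$, $E\|\varepsilon*\varepsilon'*z\|_{(K')}\prec M^{-2\gamma}\sqrt{HH'}\|z\|$.*

**Proof.** Given the moduli, Khintchine's inequality bounds the two expectations in part 1 by multiples of $\|V^2*z^2\|_\infty^{1/2}$ and $\|U^2*V^2*z^2\|_\infty^{1/2}$. Here squares are taken coordinatewise.

A sum $W$ of independent variables in $[0,b]$ satisfies $Ee^{W/b}\le e^{2EW/b}$. For fixed $u\ge0$, this gives

$$E\|V^2*u\|_\infty\lesssim\|u\|_1+y^2\|u\|_\infty\log T .$$

Apply this with $u=z^2$, and then to $U$ with $u=V^2*z^2$. Part 1 follows.

For part 2, condition on the moduli and split $\varepsilon$ at $M'$. The lower part is handled by Khintchine's inequality and (2.6). For the upper part $U$, the conditional mean of $\|U*z\|^2$ is $\|U\|^2\|z\|^2$, and $E\|U\|^2\lesssim H'$.

For part 3, let $\|z\|=1$ and $b=MM'M^{2\gamma/\beta}$. Split $\varepsilon$ and $\varepsilon'$ into layers $U,V$ of heights $x,y$. Since $E\|U*V*z\|\lesssim T(xy)^{-\beta}$, the pairs with $xy>b$ contribute $\prec Tb^{-\beta}=M^{-2\gamma}\sqrt{HH'}$. There are $O(\log^2M)$ other pairs. By part 1 and (2.6), each contributes $\prec\sqrt{K'}(\sqrt T+b\log T)$, which is $\lesssim M^{-2\gamma}\sqrt{HH'}$ by (2.4). □

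**Lemma A.2.** *We have $\|\Gamma*r-\langle\varepsilon,r\rangle\varepsilon\|_{(K')}\prec M^{-2\gamma}H\sqrt{H'}$.*

**Proof.** Put $q_t=\varepsilon_tr_t$. Separating coincident indices gives

$$(\Gamma*r)_t-\langle\varepsilon,r\rangle\varepsilon_t=\sum_s\varepsilon_{2s-t}q_s-2\varepsilon_tq_t+\sum\varepsilon_u\varepsilon_{u'}r_s ,$$

where the last sum is over distinct $u,u',s$ with $s+u'-u=t$.

Splitting the errors at $a$ shows that $E(\sum\varepsilon_t^4)^{1/2}\lesssim a^2$. Hence $\|q\|\prec a^2$, and the second term has norm $\prec a^3\le a^2\sqrt{H'}$. The first term is $\check\varepsilon*z$, where $z_h=\sum_{2s=h}q_s$ depends only on the moduli and $\|z\|\le\sqrt2\|q\|$. By Lemma A.1(2), its $(K')$-norm is $\prec a^2\sqrt{H'}$. Both bounds suffice by (2.4).

For the last term, use decoupling, Lemma A.1(3) and $E\|r\|\lesssim\sqrt H$. □

**Lemma A.3.** *Let $\mathcal B=\{e:\|e\|\le1,\ \|e\|_1\le\sqrt K\}$, and let $1\le R\le M^{10}$ be deterministic. Then*

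$$\sup_{e\in\mathcal B}\|\Gamma*\Pi_Re\|_{(K')}\prec\sqrt{HH'}.$$

**Proof.** Fix a small $\nu>0$. In this proof $\lessapprox$ denotes an inequality up to a factor $C_\nu M^{O(\nu)}$.

We first reduce to finite sets by Maurey's sampling argument. Each $e\in\mathcal B$ is the mean of a random vector which is either zero or $\pm\sqrt K$ times a coordinate vector. By Hoeffding's inequality, some average $e'$ of $n$ such vectors has $\|d_e-d_{e'}\|_{L^p}\lesssim\sqrt{K/n}$. There are at most $\binom{2T+n}{n}$ averages, and $\Pi_R$ is a contraction at each frequency.

Take $n=\lceil K/\rho^2\rceil$, where $\rho\le\min(R,\sqrt K)$. Then $T/n\le M^{24}$. So $\Pi_R\mathcal B$ contains an $O(\rho)$-net for this distance with at most $\exp(CK\rho^{-2}\log M)$ elements.

Let $\rho$ decrease dyadically from $\min(R,\sqrt K)$ to about $M^{-3}$, and join successive approximations, starting from zero. Each link $z$ has $\|z\|\le2$ and $\|d_z\|_{L^p}\lesssim\rho$. For large $p$, replacing $z$ by $\Pi_{\rho M^\nu}z$ changes $d_z$ in $L^4$ by $O(\rho M^{\nu(1-p/4)})=O(M^{-3})$. By Hölder's inequality and (2.5), these changes and the final remainder contribute $\prec TM^{-3}\le\sqrt{HH'}$.

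There are $O(\log M)$ scales. By decoupling, it therefore suffices to prove

$$E\max_{z\in\mathcal Z}\|\varepsilon*\varepsilon'*z\|_{(K')}\lessapprox\sqrt{HH'}$$

for a finite set $\mathcal Z$ with $\|z\|\le2$, $|d_z|\le\Lambda\le M^{11}$ and $\Lambda^2\log(2|\mathcal Z|)\lessapprox K$.

Consider layers $U,V$ of the two copies, of heights $x\ge y$, and put

$$\Psi=(HH')^{-1/2}E\max_z\|U*V*z\|_{(K')},\qquad \bar x=x/M,\qquad \bar y=y/M'.$$

We derive three bounds. First, (2.7) and Khintchine's inequality give

$$\Psi\lessapprox(\bar x\bar y)^{-\beta}. \tag{A.2}$$

Summing (A.2) disposes of the pairs with $x>M^3$, and $O(\log^2M)$ pairs remain.

Next let $U^\circ=\Pi_{M^\nu\|U\|}U$. Khintchine's inequality with large $p$ gives $E\|d_{U-U^\circ}\|_{L^4}\lesssim M^{-14}\sqrt T$. Interchanging $U$ and $U^\circ$ therefore costs $O(TM^{-3})$ in expectation, simultaneously for all $z$. The function $V\mapsto\|U^\circ*V*z\|_{(K')}$ is convex with Lipschitz constant $M^\nu\|U\|\Lambda$. By (A.1),

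$$E_V\max_z\|U^\circ*V*z\|_{(K')}\lessapprox\max_zE_V\|U^\circ*V*z\|_{(K')}+y\sqrt K\|U\|. \tag{A.3}$$

By Lemma A.1(1) and (2.6), the first term on the right is $\lessapprox y\sqrt{K'}\|U\|$. Thus

$$\Psi\lessapprox1+\bar y\,\bar x^{-\beta}. \tag{A.4}$$

For the third bound, assume $x\le M$. The function $U\mapsto E_V\|U*V*z\|_{(K')}$ is convex with Lipschitz constant $O(\Lambda\sqrt Ty^{-\beta})$, because $E|d_V(\omega)|^2=E\|V\|^2$. By Lemma A.1(1) and (2.4), its mean is

$$\lessapprox\sqrt{K'}(\sqrt T+M^2\log T)\lesssim\sqrt{HH'}.$$

Restore $U$ in the first term on the right of (A.3) and apply (A.1) in $U$. Since $yx^{-\beta}\le xy^{-\beta}$,

$$\Psi\lessapprox1+\bar x\,\bar y^{-\beta}\qquad(\bar x\le1). \tag{A.5}$$

Use (A.2) if $\bar x,\bar y\ge1$, use (A.4) if $\bar y\le\min(1,\bar x)$, and use (A.5) if $\bar x\le\min(1,\bar y)$. As $\beta<1$, each case gives $\Psi\lessapprox1$. Since $\nu$ was arbitrary, the lemma follows. □
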